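\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{ass}{Assumption}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bpi}{\bm{\pi}}
\newcommand{\bom}{\bm{\omega}}
\newcommand{\bla}{\bm{\lambda}}
\newcommand{\tmu}{\tilde{\bm{\mu}}}
\newcommand{\tpi}{\tilde{\bm{\pi}}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\vr}{\operatorname{vr}}
\newcommand{\Steer}{\textnormal{\textsc{Steer}}}

\title{Pure Exploration under Mediators' Feedback\\ at Every Confidence Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In best-arm identification under mediators' feedback, a learner must find the best of $K$ arms without pulling them itself. It queries one of $E$ mediators, which draws an arm from a fixed and possibly unknown policy. As the risk $\delta$ vanishes, the sample complexity is known to grow like $T^*L$, where $L=\log(1/\delta)$ and the characteristic time $T^*$ is the same for known and unknown policies. We determine the worst-case correction to this limit at finite confidence, up to logarithmic factors. For Gaussian rewards and unknown policies, we give an algorithm whose expected sample complexity is at most
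\[
T^*L+\widetilde O\big(\sqrt{T^*L\,H}+H\big),\qquad H=T^*+E/p,
\]
on every instance and for every $\delta$. Here $p$ is the largest number such that each arm is played with probability at least $p$ by some mediator. We also prove a lower bound with the same remainder. The upper bound extends to all one-dimensional canonical exponential families. When the policies are known, $E/p$ is replaced by a covering constant that can be $E$ times smaller. This answers a question of Reddy et al.\ on non-asymptotic guarantees for mediators with overlapping supports.
\end{abstract}

\section{Introduction}

In fixed-confidence best-arm identification (BAI), a learner samples from several reward distributions until it can name the one with the highest mean, with error probability at most $\delta$ \citep{evendar,gk}. \citet{poiani} and \citet{reddy} independently introduced a version in which the arms are pulled by \emph{mediators}. The learner chooses a mediator, the mediator draws an arm from its own policy, and the learner sees that arm and its reward. \citet{poiani} identified a characteristic time $T^*$ and proved that, for $\alpha\in(1,\mathrm{e}/2]$, a variant of Track and Stop satisfies
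\begin{equation}\label{eq:old}
\limsup_{\delta\to0}\frac{\Ex[\tau_\delta]}{\log(1/\delta)}\le\alpha T^*,
\end{equation}
whether or not the policies are known. A limit of this kind does not reveal the cost of learning which mediators to use. Two situations show why that cost matters.
\begin{itemize}
\item \textbf{Rare arms.} An arm may be played by only one mediator, and with small probability. The learner has to find this mediator, even if a single reward from the arm would settle the problem.
\item \textbf{Similar mediators.} Many mediators may have nearly the same policy. The learner then pays either for telling them apart or for using a slightly worse one throughout.
\end{itemize}
The experiments of \citet{poiani} display a large gap between known and unknown policies at moderate $\delta$. \citet{reddy} obtained a non-asymptotic bound when the mediators have known and disjoint supports, and left the general case open.

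In this work, we replace \eqref{eq:old} by a bound that holds for every $\delta$ and for arbitrary policies (Theorems~\ref{thm:tail} and~\ref{thm:mean}). Its leading term is exactly $T^*\log(1/\delta)$, and its remainder is explicit up to a universal constant. For Gaussian rewards and unknown policies, we show that this remainder is optimal in the worst case, up to logarithmic factors (Theorem~\ref{thm:lower}). Our algorithm never solves the allocation problem with estimated policies. It learns one good mediator for each arm, and leaves the remaining choices to an adversarial bandit algorithm.

\section{Preliminaries and Background}

\subsection{Fixed-Confidence Best-Arm Identification}

Rewards belong to a one-dimensional canonical exponential family with densities $\exp(\theta x-b(\theta))$, where $\theta$ ranges over an open interval and $b''>0$. Let $J$ be the open interval of possible means. For $y\in J$, let $\theta_y$ be the natural parameter and $V(y)=b''(\theta_y)$ the variance. We set
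\[
\phi(x)=\sup_\theta\{\theta x-b(\theta)\},\qquad d(x,y)=\phi(x)-\theta_yx+b(\theta_y)\qquad(x\in\mathbb R,\ y\in J).
\]
For $x\in J$, this is the KL divergence. The average $\bar X_n$ of $n$ independent rewards with mean $y$ satisfies Chernoff's bound
\begin{equation}\label{eq:chernoff}
\Pp\big(n\,d(\bar X_n,y)\ge u\big)\le2\exp(-u).
\end{equation}

Let $K\ge2$, and let $\mathcal M\subset J^K$ be the set of mean vectors with a unique best arm. In the analysis, the true model satisfies $\mu_1>\mu_2\ge\dots\ge\mu_K$. We write $\Delta_a=\mu_1-\mu_a$ for $a\neq1$, and $\Delta_1=\Delta_2$. For $\bla\in\mathcal M$ with best arm $i$, and for $\bm w\in\mathbb R_+^K$, let
\begin{equation}\label{eq:F}
F_{\bla}(\bm w)=\min_{a\ne i}\ \min_{z\in[\lambda_a,\lambda_i]}\big\{w_i\,d(\lambda_i,z)+w_a\,d(\lambda_a,z)\big\}.
\end{equation}
By Lemma~3 of \citet{gk}, this equals the infimum of $\sum_aw_ad(\lambda_a,\lambda'_a)$ over the models $\bla'$ with a different best arm. The inner minimum is attained at $z=(w_i\lambda_i+w_a\lambda_a)/(w_i+w_a)$.

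The family enters our bounds through one number. For an interval $I$, define the variance ratio $\vr(I)=\sup_IV/\inf_IV$ if $I\subseteq J$, and $\vr(I)=\infty$ otherwise. Let $\kappa\ge1$ be any number such that
\[
\vr(I_\kappa)\le\kappa,\qquad\text{where } I_\kappa=[\mu_K-\Delta_K/\kappa,\ \mu_1+\Delta_K/\kappa].
\]
Every sufficiently large $\kappa$ qualifies, so this is not a restriction. For Gaussian rewards with known variance, we take $\kappa=1$. The learner does not know $\kappa$.

\subsection{Best-Arm Identification under Mediators' Feedback}

There are $E$ mediators with policies $\bpi=(\bpi_e)_{e\in[E]}$, each in the simplex $\Sigma_K$. At time $t$, the learner queries a mediator $E_t$ and observes an arm $A_t\sim\bpi_{E_t}$, together with a reward $X_t$ from that arm. We denote by $N_a(t)$ and $\hat\mu_a(t)$ the count and the empirical mean of arm $a$. A strategy stops at time $\tau_\delta$ and recommends an arm $\hat a$. As in \citet{poiani}, we only require that all arms can be observed.

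\begin{ass}\label{ass:cover}
For every arm $a$, the number $p_a=\max_e\pi_e(a)$ is positive.
\end{ass}

A strategy is $\delta$-correct if, on every such instance, it stops with a wrong recommendation with probability at most $\delta$. For $\bom\in\Sigma_E$, put $\tpi(\bom)=\sum_e\omega_e\bpi_e$. The characteristic time $T^*=T^*(\bmu,\bpi)$ is defined by
\[
1/T^*=\max_{\bom\in\Sigma_E}F_{\bmu}(\tpi(\bom)).
\]
Theorem~1 of \citet{poiani} states that every $\delta$-correct strategy has $\Ex[\tau_\delta]\ge T^*\kl(\delta,1-\delta)$, where $\kl$ is the binary relative entropy.

When the policies are unknown, the learner may be given sets $\mathcal A_e\subseteq[K]$ that contain their supports, as in \citet{reddy}. The choice $\mathcal A_e=[K]$ means that nothing is known. Define the covering constant $\rho$ and the parameter $\Gamma$ by
\[
\frac1\rho=\max_{\bom\in\Sigma_E}\min_a\tilde\pi_a(\bom),\qquad
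\Gamma=\begin{cases}\rho&\text{if the policies are known,}\\[2pt]
\sum_{e=1}^E\max_{a\in\mathcal A_e}1/p_a&\text{if they are unknown.}\end{cases}
\]
In particular, $\Gamma=E/\min_ap_a$ when nothing is known. We always have $K\le\rho\le\Gamma$; for the second inequality, take $\omega_e$ proportional to $\max_{a\in\mathcal A_e}1/p_a$. With unknown policies we also have $E\le\Gamma$. Throughout the paper,
\begin{equation}\label{eq:H}
L=\log(1/\delta),\qquad H=\kappa^3T^*+\Gamma,\qquad\Lambda=\log\big(H(2+L)\big).
\end{equation}
The letters $c$ and $C$ denote positive universal constants whose values may change from line to line.

\section{On the Statistical Complexity at Finite Confidence}

We first show that $T^*\kl(\delta,1-\delta)$ can substantially underestimate the sample complexity. All proofs are in Appendix~C.

\begin{theorem}\label{thm:lower}
Let the rewards be Gaussian with unit variance, and let the policies be unknown, with $\mathcal A_e=[K]$. Fix $K\ge3$, $E\ge2$, $0<p\le1/(16K)$, $T>0$ and $0<\delta\le1/100$. For every $\delta$-correct strategy, there is an instance with $T^*=T$, $\min_ap_a=p$ and $\rho\le1/p$ on which
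\[
\Ex_{\bmu,\bpi}[\tau_\delta]\ \ge\ T\kl(\delta,1-\delta)+c\big(\sqrt{TLH}+H\big),\qquad H=T+E/p.
\]
\end{theorem}

The correction is of order $E/p+\sqrt{TLE/p}+T\sqrt L$, and each term has its own cause. The first is the cost of finding the only mediator that plays a rare arm. The second arises when one mediator is slightly better than all the others. The third arises when the evidence against two arms accumulates at the same random pace, so that the learner has to wait for the slower one.

\subsection{Comparison with the asymptotic regime}

On a fixed instance, the correction is $o(L)$, in agreement with \eqref{eq:old}. However, a guarantee of the form $(1+o(1))TL$ can hold uniformly over the instances of Theorem~\ref{thm:lower} only if $TL\gg E/p$. Below this threshold, knowledge of the policies changes the order of the sample complexity. Take, for example, $T=1/p$ and $\delta=1/100$. With unknown policies, every strategy needs $cE/p$ queries on one of these instances. With known policies, Theorem~\ref{thm:mean} below shows that $Cp^{-1}\log^2(1/p)$ queries suffice on all of them.

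\section{Steer and Stop under Mediators' Feedback}

We call $F:\mathbb R_+^K\to\mathbb R_+$ a \emph{utility} if $F(\bm w)=\min_{\bm g\in\mathcal Y}\langle\bm g,\bm w\rangle$ for a nonempty compact set $\mathcal Y\subset\mathbb R_+^K\setminus\{\bm 0\}$. Utilities are nondecreasing, positively homogeneous and superadditive. The functions \eqref{eq:F} are examples. We write $F^*=\max_{\bom}F(\tpi(\bom))$ and let $\bom^F$ be a maximizer. Our algorithm, Steer and Stop, is built on a procedure that makes a given utility of the arm counts grow at a rate close to $F^*$.

\paragraph{Sampling Rule}
Put $n_{-1}=0$ and $n_j=2^{2^j}$. Epoch $j\ge0$ consists of the rounds $n_{j-1}<t\le n_j$ and uses the parameter $\ell=6\log_2n_j$. Each epoch starts afresh and is interrupted when its rounds run out.

With unknown policies, an epoch begins with a \emph{screening} phase. Initially, all arms are open. In sweep $s=1,2,\dots$, we query once every mediator $e$ for which $\mathcal A_e$ contains an open arm. After the sweep, we close each open arm $a$ that a single mediator has played at least $3\ell$ times. We call that mediator $e(a)$ and set $s_a=s$. Screening ends when all arms are closed. Mediator $e$ has then been queried $D_e=\max_{a\in\mathcal A_e}s_a$ times, and we put $D=\sum_eD_e$. With known policies, there is no screening and $D=\lceil\ell\rho\rceil$.

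The rest of the epoch consists of calls to $\Steer(F,v,k)$, where $F$ is a utility, $v>0$ is a guess of $F^*$, and $k\ge18$ is an integer. A call lasts $k^2D$ rounds. With known policies, it draws the first $3kD$ mediators independently from a maximizer in the definition of $\rho$, and the others independently from $\bom^F$.

With unknown policies, put $\epsilon=1/k$, $m=k\ell$ and $\eta=\epsilon\ell/(vD)$. Let $\xi_1,\dots,\xi_K$ be independent variables on $\{0,\dots,m\}$ with $\Pp(\xi_a=i)$ proportional to $(1+\epsilon)^i$, and define the smoothed utility
\[
U(\bm M)=\Ex_{\bm\xi}\big[F(\bm M+\bm\xi)\big].
\]
The call begins with a \emph{warm-up}, in which each mediator $e$ is queried $3kD_e$ times. It then sets weights $W_e=1$. In each later round, let $\bm M$ be the vector of arm counts since the end of the warm-up. The \emph{gain} of arm $a$ is $y_a=U(\bm M+\bm u_a)-U(\bm M)$, where $\bm u_a$ is the $a$-th unit vector. There are two kinds of rounds.
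\begin{itemize}
\item \textbf{Shortcut round.} If $y_a>vs_a/\ell$ for some arm, take the first such $a$ and query $e(a)$.
\item \textbf{Learning round.} Otherwise, query mediator $e$ with probability
\[
P_e=(1-\epsilon)\frac{W_e}{\sum_{e'}W_{e'}}+\epsilon\frac{D_e}{D}.
\]
If the queried mediator $e$ plays arm $A$, divide $W_e$ by $1-\eta y_A/P_e$.
\end{itemize}
Smoothing ensures that $\bom^F$ has expected gain at least $(1-2\epsilon)F^*$ in \emph{every} round. It therefore remains a good comparator on any subset of the rounds. A very large gain would inflate the regret of the bandit algorithm, but in such a round $e(a)$ already has expected gain at least $v$, and no learning is needed. This division of the rounds is what gives the dependence on $\Gamma$.

The calls are organized in three phases, specified in Appendix~B. \emph{Elimination} finds a rough model $\tmu$. \emph{Calibration} finds $v$ of order $1/T^*$. \emph{Refinement} steers with $F_{\tmu}$ for longer and longer periods while improving $\tmu$. The sampling rule does not depend on $\delta$.

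\paragraph{Stopping Rule}
We use the generalized likelihood ratio statistics of \citet{gk}, computed from the data of all epochs:
\[
Z_{a,a'}(t)=\inf_{\lambda,\lambda'\in J:\ \lambda\le\lambda'}\big\{N_a(t)\,d(\hat\mu_a(t),\lambda)+N_{a'}(t)\,d(\hat\mu_{a'}(t),\lambda')\big\}.
\]
A term with zero count is read as zero. We stop as soon as some arm $a$ satisfies
\begin{equation}\label{eq:stop}
\min_{a'\ne a}Z_{a,a'}(t)\ge\beta(t,\delta):=x_t+2\log(1+x_t),\qquad x_t=\log(4Kt^3/\delta).
\end{equation}

\paragraph{Recommendation Rule}
We recommend an arm that satisfies \eqref{eq:stop}.

\subsection{Theoretical Results}

The next two theorems cover both known and unknown policies, with the corresponding value of $\Gamma$ in \eqref{eq:H}. The first controls the tail and the almost sure behavior of the stopping time.

\begin{theorem}\label{thm:tail}
There is a universal constant $C_1$ such that the following holds. Let $\bmu\in\mathcal M$, let $\bpi$ satisfy Assumption~\ref{ass:cover}, and let $\delta\in(0,1)$. Steer and Stop is $\delta$-correct, and $\Pp_{\bmu,\bpi}(\tau_\delta>t)\le18/t^2$ for every integer
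\[
t\ge t_\delta:=T^*L+C_1\big(\sqrt{T^*LH\Lambda}+H\Lambda^2\big).
\]
Moreover, $\limsup_{\delta\to0}\tau_\delta/\log(1/\delta)\le T^*$ almost surely.
\end{theorem}

The second is our main result.

\begin{theorem}\label{thm:mean}
For every $\bmu\in\mathcal M$, every $\bpi$ satisfying Assumption~\ref{ass:cover} and every $\delta\in(0,1)$, Steer and Stop satisfies
\[
\Ex_{\bmu,\bpi}[\tau_\delta]\le T^*\log(1/\delta)+C\Big(\sqrt{T^*\log(1/\delta)\,H\Lambda}+H\Lambda^2\Big).
\]
\end{theorem}

Letting $\delta\to0$ recovers the asymptotic guarantees of \citet{poiani} with $\alpha=1$, under the same assumptions. The main gain is the remainder. Since $L\le\kl(\delta,1-\delta)+\log2.4$ \citep{kcg} and $T^*\le H$, the leading term may be replaced by $T^*\kl(\delta,1-\delta)$. Hence, in the setting of Theorem~\ref{thm:lower}, the minimax excess over the classical lower bound satisfies
\[
c\big(\sqrt{TLH}+H\big)\ \le\ \inf\,\sup\,\big\{\Ex[\tau_\delta]-T\kl(\delta,1-\delta)\big\}\ \le\ C\big(\sqrt{TLH\Lambda}+H\Lambda^2\big).
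\]
Here the infimum is over $\delta$-correct strategies, and the supremum is over instances with $T^*=T$ and $\min_ap_a=p$. This is a worst-case statement, and particular instances may have a smaller remainder. We do not claim that the powers of $\Lambda$ and $\kappa$ are optimal.

\section*{Appendix A: Related Works}

\paragraph{Mediators' Feedback}
The closest works are \citet{poiani} and \citet{reddy}. For general policies, both give asymptotic guarantees only. For known and disjoint supports, \citet{reddy} also prove that, with probability $1-\delta$, an elimination algorithm stops after
$O\big(\sum_e\max_{a\in\mathcal A_e}p_a^{-1}\Delta_a^{-2}\log(K/(\delta\Delta_a))\big)$ queries. That result allows arbitrary sub-Gaussian rewards, but it does not have the optimal leading constant. For disjoint sets $\mathcal A_e$ one has $\Gamma=\rho$, so our bounds for known and unknown policies coincide. The same feedback has been studied with other objectives. \citet{eldowa} minimize regret. \citet{abouei} identify the \emph{mediator} with the highest expected reward under unknown policies, with asymptotic guarantees.

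\paragraph{Non-Asymptotic Best-Arm Identification}
Finite-confidence bounds with the optimal leading term are available when the learner pulls the arms directly. \citet{dkm} obtain them by letting online learners play the lower-bound game. \citet{sticky} obtain them for Track and Stop, with a remainder of order $L^{3/4}$ up to logarithmic and instance-dependent factors. \citet{nguyen} prove a remainder of order $\sqrt{L\log L}$ for a Top Two rule, relative to the characteristic time with a fixed proportion for the best arm. None of these settings requires learning how to reach an arm.

\paragraph{Active Coverage}
\citet{covgame} study how to collect prescribed numbers of samples in an unknown MDP, which is a more general environment than ours. If $\varphi^*$ is the value of the covering program, their algorithm needs $64\varphi^*$ episodes, times a logarithm of the ratio between the largest and smallest demands, plus a learning cost. For mediators, Proposition~\ref{prop:steer} below has leading constant one, which is needed to preserve the term $T^*L$.

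\paragraph{Other Related Works}
Several of our tools come from online learning. Bandits with a concave utility were studied by \citet{agrawal}. Running an adversarial bandit algorithm on a smoothed potential with stable gradients is the approach of \citet{ks} and \citet{kms}. The stability given by exponential perturbations goes back to \citet{kv}. Our learning rounds are Exp3 \citep{auer} with the biased gain estimate of \citet{ab}, and actions with different ranges were considered by \citet{multiscale}. The elimination phase follows \citet{evendar}. The lower bound combines the change of measure of \citet{kcg} with the hidden-action construction of \citet{auer}. The $\sqrt L$ delay caused by tied alternatives is classical in multihypothesis testing \citep{dtv}.

\section*{Appendix B: Further Details on Steer and Stop}

After a call to \Steer, we form a confidence set for each arm from the rewards of that call alone. If arm $a$ was played $N_a$ times with average reward $\bar X_a$, this set is
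\[
\mathcal C_a=\{y\in J:\ N_a\,d(\bar X_a,y)\le\ell\},
\]
with $\mathcal C_a=J$ if $N_a=0$. It is an interval, because $d(x,y)$ is convex in $\theta_y$. We denote its infimum and supremum by $\underline\mu_a$ and $\overline\mu_a$. After screening, an epoch proceeds as follows.

\paragraph{Elimination}
Start with $S=[K]$, and let $F_S(\bm w)=\min_{a\in S}w_a$. While $|S|>1$, perform stages $r=1,2,\dots$, each made of two steps.
\begin{enumerate}
\item Call $\Steer(F_S,\,2^{r+1}/(k^2D),\,k)$ for $k=18,36,72,\dots$, until one call plays every arm of $S$ at least $2^r$ times.
\item From the intervals of that call, compute
\[
h=\max_{a\in S}(\overline\mu_a-\underline\mu_a),\qquad
\hat\kappa=\vr\Big(\big[\min_{a\in S}\underline\mu_a,\ \max_{a\in S}\overline\mu_a\big]\Big).
\]
If $\hat\kappa<\infty$, remove from $S$ every arm $a$ with $\max_{a'\in S}\underline\mu_{a'}-\overline\mu_a>8\hat\kappa h$, and set $\tilde\mu_a=\overline\mu_a$ for these arms.
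\end{enumerate}
When one arm $i$ remains, let $\tilde\mu_i$ be the largest value of $\underline\mu_i$ used in the second step of any stage.

\paragraph{Calibration}
For $v=F_{\tmu}(\bm 1),\,F_{\tmu}(\bm 1)/2,\,F_{\tmu}(\bm 1)/4,\dots$, call $\Steer(F_{\tmu},v,18)$. Accept the first $v$ for which the counts $\bm N$ of the call satisfy $F_{\tmu}(\bm N)\ge162vD$, and put $\bar v=4v$.

\paragraph{Refinement}
For $k=18,36,72,\dots$, call $\Steer(F_{\tmu},\bar v,k)$. After each call, replace $\tilde\mu_i$ by $\max(\tilde\mu_i,\underline\mu_i)$, and replace $\tilde\mu_a$ by $\min(\tilde\mu_a,\overline\mu_a)$ for $a\ne i$.

\medskip
If $\tmu\notin\mathcal M$ when $F_{\tmu}$ is needed, we query mediator~1 for the rest of the epoch. This does not happen on the good event of the analysis.

The smoothed utility $U$ can be evaluated exactly with a number of operations polynomial in $K$ and $m$. Indeed, $F_S(\bm M+\bm\xi)$ is a minimum of at most $K$ independent variables, each with at most $m+1$ values. The same is true of $F_{\tmu}(\bm M+\bm\xi)$, conditionally on the perturbation of the best arm of $\tmu$.

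\section*{Appendix C: Proofs and Derivations}

\subsection*{Statistical Complexity}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: the instances.}
Put $r=1-(K-1)p$. Then $r\ge15/16$ and $p\le1/48$. Define $\Delta>0$ by $\Delta^2rp/(2(r+p))=1/T$, and let $\bmu=(\Delta,0,\dots,0)$. For $q\in[0,p]$, consider the policy
\[
\bm w(q)=\big(r+2(p-q),\ q,\ q,\ p,\dots,p\big).
\]
For $j\in[E]$ and $\epsilon\in[0,1]$, instance $(j,\epsilon)$ has means $\bmu$, policy $\bm w(p)$ for mediator $j$, and policy $\bm w((1-\epsilon)p)$ for the other mediators. Each of these instances has $\min_ap_a=p$ and $\rho\le1/p$.

Let $z=r\Delta/(r+p)$. For $a\in\{2,3\}$, let $\bla^a$ be obtained from $\bmu$ by moving the means of arms $1$ and $a$ to $z$. The KL divergence from $\bmu$ to $\bla^a$ for one query to a policy $\bm w(q)$ is
\[
G(q)=\frac{\Delta^2}{2(r+p)^2}\Big[\big(r+2(p-q)\big)p^2+qr^2\Big].
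\]
Thus $G(p)=1/T$, and
\begin{equation}\label{eq:slope}
G((1-\epsilon)p)=\frac1T\Big(1-\epsilon\,\frac{r^2-2p^2}{r(r+p)}\Big)\le\frac{1-\epsilon/2}{T}.
\end{equation}
Every mixture of the policies is of the form $\bm w(q)$, and $F_{\bmu}(\bm w(q))\le G(q)\le1/T=F_{\bmu}(\bm w(p))$. So all the instances have $T^*=T$.

Write $\tau=\tau_\delta$. We may assume that $\Ex[\tau]<\infty$ on all of them. We let the strategy keep querying mediator~1 after it stops, and we denote by $Q_j(t)$ the number of queries to mediator $j$ up to time $t$.

\medskip\noindent\emph{Step 2: change of measure.}
Fix an instance $(j,\epsilon)$, and let $\mathcal G=\{\tau<\infty,\ \hat a=1\}$. An arbitrarily small increase of $\lambda^a_a$ makes $a$ the unique best arm, and the law of the first $n$ rounds is continuous in the means in total variation. Hence $\Pp_{\bla^a}(\tau\le n,\ \hat a=1)\le\delta$ for every $n$, and so $\Pp_{\bla^a}(\mathcal G)\le\delta$.

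Let $S^a_t$ be the log-likelihood ratio of $\bmu$ against $\bla^a$ after $t$ rounds. Put $B_t=S^2_t-S^3_t$ and $R=(\exp(-S^2_\tau)+\exp(-S^3_\tau))/2$. Under $\bmu$, we have $\Ex[R]\le1$, $\Ex[R\bm 1_{\mathcal G}]\le\delta$ and $\Pp(\mathcal G)\ge1-\delta$. Jensen's inequality, applied on $\mathcal G$ and on its complement, gives
\[
\Ex[-\log R]\ge\kl\big(\Pp(\mathcal G),\Ex[R\bm 1_{\mathcal G}]\big)\ge\kl(1-\delta,\delta)=\kl(\delta,1-\delta).
\]
Moreover, $-\log R=(S^2_\tau+S^3_\tau)/2-\log\cosh(B_\tau/2)$. Wald's identity and \eqref{eq:slope} give $T\,\Ex[S^a_\tau]\le\Ex[\tau]-\frac\epsilon2\Ex[\tau-Q_j(\tau)]$. Therefore the excess $\mathcal X=\Ex[\tau]-T\kl(\delta,1-\delta)$ satisfies
\begin{equation}\label{eq:master}
\mathcal X\ge\frac\epsilon2\,\Ex[\tau-Q_j(\tau)]+T\,\Ex\big[\log\cosh(B_\tau/2)\big].
\end{equation}
Both terms on the right are nonnegative.

Next, data processing for the first $n$ rounds and the inequality $\kl(x,y)\ge x\log(1/y)-\log2$ give $n/T\ge L\,\Pp(\tau\le n,\ \hat a=1)-\log2$. Hence
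\begin{equation}\label{eq:early}
n\le TL/20\quad\Longrightarrow\quad\Pp(\tau\le n)\le\delta+\frac1{20}+\frac{\log2}{L}\le\frac14.
\end{equation}

\medskip\noindent\emph{Step 3: mediator $j$ is hard to find.}
Fix $\epsilon$ and an integer $n\ge1$ with $\epsilon^2n\le E/(96p)$. Let $\Pp_j$ refer to instance $(j,\epsilon)$, and let $\Pp_0$ refer to the run in which all mediators follow $\bm w((1-\epsilon)p)$. Bounding the KL divergence by the $\chi^2$ divergence gives
\[
\mathrm{KL}\big(\bm w((1-\epsilon)p),\bm w(p)\big)\le2\epsilon^2p+4\epsilon^2p^2/r\le3\epsilon^2p.
\]
So, on the first $n$ rounds, $\mathrm{KL}(\Pp_0,\Pp_j)\le3\epsilon^2p\,\Ex_0[Q_j(n)]$. By the inequalities of Pinsker and Jensen, the total variation distances on these rounds satisfy
\begin{equation}\label{eq:tv}
\frac1E\sum_j\mathrm{TV}(\Pp_0,\Pp_j)\le\sqrt{\frac{3\epsilon^2pn}{2E}}\le\frac18.
\end{equation}
It follows that $\frac1E\sum_j\Ex_j[Q_j(n)]\le n/E+n/8\le5n/8$. We also have $\tau-Q_j(\tau)\ge n-Q_j(n)-n\bm 1\{\tau\le n\}$. With \eqref{eq:master}, this yields
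\begin{equation}\label{eq:hidden}
\frac1E\sum_j\Pp_j(\tau\le n)\le\frac14\quad\Longrightarrow\quad\mathcal X\ge\frac{\epsilon n}{16}\ \text{ on some instance }(j,\epsilon).
\end{equation}

\medskip\noindent\emph{Step 4: the case $TL\le200E/p$.}
Let $n'=\lfloor E/(96p)\rfloor$. Since $E/p\ge96$, we have $n'\ge E/(192p)$. Take $\epsilon=1$ and $n=n'$. Under $\Pp_0$, arm 2 is never played. By \eqref{eq:tv}, the $\Pp_j$-probability that it is played in the first $n$ rounds is at most $1/8$ on average over $j$.

On the event that $\tau\le n$ and arm 2 is not played in these rounds, the law of the observations does not change if $\mu_2$ is replaced by $2\Delta$. The recommendation is wrong for at least one of the two models, so this event has probability at most $2\delta$. As $1/8+2\delta\le1/4$, \eqref{eq:hidden} gives $\mathcal X\ge cE/p$ on some instance. Since $L\ge1$, in the present case $\sqrt{TLH}+H\le CE/p$, and the claim follows.

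\medskip\noindent\emph{Step 5: the case $TL>200E/p$.}
Take $n=\lfloor TL/20\rfloor$, so that $n\ge TL/40\ge5E/p$. With $\epsilon=\sqrt{n'/n}\le1$, \eqref{eq:early} and \eqref{eq:hidden} give an instance with
\[
\mathcal X\ge\sqrt{n'n}/16\ge c\sqrt{TLE/p}.
\]

Now take $\epsilon=0$. All the mediators are then identical, and
\[
B_t=\sum_{s\le t}\big(\bm 1\{A_s=2\}-\bm 1\{A_s=3\}\big)\big(z^2/2-zX_s\big)
\]
is a centered random walk with integrable increments. As $\Ex[\tau]<\infty$, optional stopping and Jensen's inequality give
\[
\Ex[\log\cosh(B_\tau/2)]\ge\Ex\big[\bm 1\{\tau>n\}\log\cosh(B_n/2)\big].
\]
The count $N=N_2(n)+N_3(n)$ is binomial with mean $2pn$, and $pn\ge10$. Chebyshev's inequality gives $\Pp(N<pn)\le1/4$. Given the sequence of arms, $B_n$ is Gaussian with variance $z^2N$. Since $z^2p=2r/((r+p)T)\ge1/T$, this variance is at least $L/40$ when $N\ge pn$. A Gaussian variable with standard deviation $\sigma$ lies in $[-\sigma/4,\sigma/4]$ with probability less than $1/4$, whatever its mean. Together with \eqref{eq:early}, these facts show that
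\[
\Pp\Big(\tau>n,\ |B_n|\ge\tfrac14\sqrt{L/40}\Big)\ge\tfrac14.
\]
The ratio $(\log\cosh x)/x$ increases for $x>0$, and $L\ge1$. So \eqref{eq:master} gives $\mathcal X\ge cT\sqrt L$.

In the present case, $\sqrt{TLH}+H\le2T\sqrt L+2\sqrt{TLE/p}$. One of the two instances just found therefore satisfies the claim.
\end{proof}

\subsection*{Helper Lemmas}

We use Ville's inequality: a nonnegative supermartingale started at $1$ ever exceeds $\exp(\ell)$ with probability at most $\exp(-\ell)$. The following consequence is standard.

\begin{lemma}\label{lem:mart}
Let $Y_s\in[0,1]$ be adapted variables with conditional means $m_s$, and let $\gamma\in(0,1]$. Each of the following inequalities holds for all $t$ simultaneously, with probability at least $1-\exp(-\ell)$:
\[
\sum_{s\le t}Y_s\ge\Big(1-\frac\gamma2\Big)\sum_{s\le t}m_s-\frac\ell\gamma,\qquad\qquad
\sum_{s\le t}Y_s\le2\sum_{s\le t}m_s+\ell.
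\]
\end{lemma}
\begin{proof}
By convexity, the conditional mean of $\exp(xY_s)$ is at most $\exp\big((\exp(x)-1)m_s\big)$. Take $x=-\gamma$ and $x=1$, use $1-\exp(-\gamma)\ge\gamma-\gamma^2/2$ and $\exp(1)-1\le2$, and apply Ville's inequality.
\end{proof}

We next collect what we need about the exponential family. Since $\phi''=1/V$ and $b''(\theta_y)=V(y)$, Taylor's formula shows that, for $x,y$ in an interval on which $V_-\le V\le V_+$,
\begin{equation}\label{eq:quad}
\frac{(x-y)^2}{2V_+}\le d(x,y)\le\frac{(x-y)^2}{2V_-},\qquad
\frac{V_-}2(\theta_x-\theta_y)^2\le d(x,y)\le\frac{V_+}2(\theta_x-\theta_y)^2.
\end{equation}
Let $\sigma_-^2$ and $\sigma_+^2$ be the minimum and maximum of $V$ on $I_\kappa$, so that $\sigma_+^2\le\kappa\sigma_-^2$. Taking $z$ to be an endpoint in \eqref{eq:F} gives
\begin{equation}\label{eq:each}
F_{\bmu}(\bm w)\le\frac{w_a\Delta_a^2}{2\sigma_-^2}\qquad\text{for every }a\in[K].
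\end{equation}
For $y,y'\in J$ and $\gamma\in(0,1]$, define $z$ by $\theta_z=(1-\gamma)\theta_y+\gamma\theta_{y'}$, and put
$\psi_\gamma(y,y')=(1-\gamma)b(\theta_y)+\gamma b(\theta_{y'})-b(\theta_z)$. The definition of $d$ gives
\begin{equation}\label{eq:id}
(1-\gamma)\,d(x,y)+\gamma\,d(x,y')=d(x,z)+\psi_\gamma(y,y')
\end{equation}
whenever $\phi(x)<\infty$. By \eqref{eq:chernoff}, this condition holds almost surely for empirical means.

\begin{lemma}\label{lem:width}
Let $0<x\le\Delta_K/\kappa$. If $\mathcal C_a$ contains $\mu_a$ and is built from $N_a\ge9\sigma_+^2\ell/x^2$ rewards, then $\mathcal C_a\subseteq[\mu_a-x,\mu_a+x]$.
\end{lemma}
\begin{proof}
Let $y=\mu_a\pm x$, which lies in $I_\kappa$, and suppose that $y\in\mathcal C_a$. Use \eqref{eq:id} for the pair $(\mu_a,y)$ with $\gamma=1/2$, first at $\bar X_a$ and then at $z$. With \eqref{eq:quad}, we obtain
\[
\frac{2\ell}{N_a}\ge d(\bar X_a,\mu_a)+d(\bar X_a,y)\ge2\psi_{1/2}(\mu_a,y)=d(z,\mu_a)+d(z,y)\ge\frac{x^2}{4\sigma_+^2}.
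\]
This contradicts the assumption on $N_a$. So the interval $\mathcal C_a$ contains $\mu_a$ but neither of the points $\mu_a\pm x$.
\end{proof}

For $a\ne1$, put $\kappa_a=\vr([\mu_a,\mu_1])\le\kappa$. We say that $\tmu$ is \emph{$\zeta$-accurate} if, for all $a\ne1$,
\[
\tilde\mu_1\le\mu_1,\qquad\tilde\mu_a\ge\mu_a,\qquad2\kappa_a\big[(\mu_1-\tilde\mu_1)+(\tilde\mu_a-\mu_a)\big]\le\zeta\Delta_a.
\]

\begin{lemma}\label{lem:perturb}
If $\tmu$ is $\zeta$-accurate with $\zeta\le1$, then $\tmu\in\mathcal M$, its best arm is $1$, and $(1-\zeta)F_{\bmu}\le F_{\tmu}\le F_{\bmu}$.
\end{lemma}
\begin{proof}
We have $\mu_a\le\tilde\mu_a<\tilde\mu_1\le\mu_1$ for all $a\ne1$, which gives the first two claims. Fix $\bm w$ and $a\ne1$. If $w_1w_a=0$, the term of arm $a$ in \eqref{eq:F} is zero for both models. Otherwise, for means $\mu_a\le y<x\le\mu_1$, this term equals
\[
f(x,y)=w_1\phi(x)+w_a\phi(y)-(w_1+w_a)\phi(z),\qquad z=\frac{w_1x+w_ay}{w_1+w_a}.
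\]
Let $\bar w=w_1w_a/(w_1+w_a)$, and let $V_-$ and $V_+$ be the extreme values of $V$ on $[\mu_a,\mu_1]$. Both $\partial_xf=w_1(\phi'(x)-\phi'(z))$ and $-\partial_yf=w_a(\phi'(z)-\phi'(y))$ lie in $[0,\bar w\Delta_a/V_-]$. Also, $f(\mu_1,\mu_a)\ge\bar w\Delta_a^2/(2V_+)$ by \eqref{eq:quad}. Hence
\[
0\le f(\mu_1,\mu_a)-f(\tilde\mu_1,\tilde\mu_a)\le\frac{\bar w\Delta_a}{V_-}\cdot\frac{\zeta\Delta_a}{2\kappa_a}\le\zeta f(\mu_1,\mu_a).
\]
Taking the minimum over $a$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:glr}
Suppose that $N_a(t)\,d(\hat\mu_a(t),\mu_a)\le u$ for all $a$. Then, for every $\gamma\in(0,1/\kappa]$,
\[
\min_{a\ne1}Z_{1,a}(t)\ge(1-\kappa\gamma)F_{\bmu}(\bm N(t))-2u/\gamma.
\]
\end{lemma}
\begin{proof}
Let $\mu,y\in I_\kappa$ and $\lambda\in J$, with $y$ between $\mu$ and $\lambda$. The derivative of $\psi_\gamma(\mu,\lambda)$ with respect to $\theta_\lambda$ has the sign of $\lambda-\mu$ or vanishes. Hence $\psi_\gamma(\mu,\lambda)\ge\psi_\gamma(\mu,y)$. Equation \eqref{eq:id} for the pair $(\mu,y)$, at the point $\mu$, gives $\psi_\gamma(\mu,y)=\gamma d(\mu,y)-d(\mu,z)$. By the second part of \eqref{eq:quad}, $d(\mu,z)\le\kappa\gamma^2d(\mu,y)$. Using \eqref{eq:id} for the pair $(\mu,\lambda)$, we obtain
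\begin{equation}\label{eq:onearm}
d(x,\lambda)\ge\frac{\psi_\gamma(\mu,\lambda)-d(x,\mu)}{\gamma}\ge(1-\kappa\gamma)\,d(\mu,y)-\frac{d(x,\mu)}\gamma.
\end{equation}
Now fix $a\ne1$ and $\lambda\le\lambda'$, and let $y$ be the projection of $\lambda$ onto $[\mu_a,\mu_1]$. Then $y$ lies between $\mu_1$ and $\lambda$, and also between $\mu_a$ and $\lambda'$. Applying \eqref{eq:onearm} to both arms gives
\[
N_1d(\hat\mu_1,\lambda)+N_ad(\hat\mu_a,\lambda')\ge(1-\kappa\gamma)\big[N_1d(\mu_1,y)+N_ad(\mu_a,y)\big]-2u/\gamma.
\]
The bracket is at least $F_{\bmu}(\bm N(t))$.
\end{proof}

\begin{lemma}\label{lem:correct}
With any sampling rule, the stopping rule \eqref{eq:stop} is $\delta$-correct.
\end{lemma}
\begin{proof}
Draw in advance an independent sequence of rewards for each arm. Let $\bar X_{a,n}$ be the average of the first $n$ rewards of arm $a$, and put $Y_{a,n}=n\,d(\bar X_{a,n},\mu_a)$. Suppose that $a\ne1$ is recommended at time $t$. The counts $n=N_a(t)$ and $n'=N_1(t)$ are then positive, since otherwise $Z_{a,1}(t)=0$. As $\mu_a\le\mu_1$ and $n+n'\le t$, we have $Y_{a,n}+Y_{1,n'}\ge\beta(n+n',\delta)$.

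For fixed $n$ and $n'$, these two variables are independent. By \eqref{eq:chernoff}, each is stochastically dominated by $\log2$ plus a standard exponential variable. With $s=n+n'$ and $\beta=\beta(s,\delta)$, the last event thus has probability at most $4(1+\beta)\exp(-\beta)$. Since $x_s\ge1$, we have $1+\beta\le1+3x_s\le(1+x_s)^2$, so this probability is at most $4\exp(-x_s)=\delta/(Ks^3)$. Summing over $a$, $n$ and $n'$ gives at most $\delta\sum_{s\ge2}(s-1)/s^3\le\delta$.
\end{proof}

\subsection*{Algorithm Analysis (Screening and Steering)}

In this subsection and the next, we fix an epoch $j$ and write $n=n_j$. For the analysis, we imagine that its phases continue after its rounds have run out.

\begin{lemma}\label{lem:screen}
With unknown policies, the following holds with probability at least $1-2EK\exp(-\ell)$:
\[
\pi_{e(a)}(a)\ge\ell/s_a\quad\text{for all }a,\qquad\qquad\ell\rho\le D\le9\ell\Gamma.
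\]
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:mart} with $\gamma=1$ to each pair $(e,a)$. With the stated probability, for all $s$, mediator $e$ plays $a$ between $s\pi_e(a)/2-\ell$ and $2s\pi_e(a)+\ell$ times in its first $s$ queries. While $a$ is open, every mediator that can play it is queried in every sweep. Hence $3\ell\le2s_a\pi_{e(a)}(a)+\ell$, which is the first claim. Likewise $s_a\le\lceil8\ell/p_a\rceil\le9\ell/p_a$, which gives $D\le9\ell\Gamma$. Finally, $D_{e(a)}\ge s_a$, so the weights $\omega_e=D_e/D$ satisfy $\tilde\pi_a(\bom)\ge\ell/D$ for all $a$. Thus $\ell\rho\le D$.
\end{proof}

With known policies, the bounds $\ell\rho\le D\le9\ell\Gamma$ hold by definition. The next lemma is the reason for smoothing.

\begin{lemma}\label{lem:smooth}
Suppose that $2^\ell\ge K+1$. For every count vector $\bm M$, the gains $y_a=U(\bm M+\bm u_a)-U(\bm M)$ are nonnegative, and
\[
\langle\bm y,\bm w\rangle\ge(1-2\epsilon)F(\bm w)\quad\text{for all }\bm w\in\mathbb R_+^K,\qquad\qquad0\le U(\bm M)\le F(\bm M+m\bm 1).
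\]
\end{lemma}
\begin{proof}
The sign of the gains and the bounds on $U$ follow from the monotonicity of $F$. For $\bm z\in\mathcal Z=\{1,\dots,m\}^K$, choose $\bm g^{\bm z}\in\mathcal Y$ with $F(\bm M+\bm z)=\langle\bm g^{\bm z},\bm M+\bm z\rangle$. Then $F(\bm M+\bm z)-F(\bm M+\bm z-\bm u_a)\ge g^{\bm z}_a$. In the expectation that defines $y_a$, all terms are nonnegative. Keeping those with $\bm\xi+\bm u_a\in\mathcal Z$ gives
\[
y_a\ge\sum_{\bm z\in\mathcal Z}\Pp(\bm\xi=\bm z-\bm u_a)\,g_a^{\bm z}=\frac1{1+\epsilon}\sum_{\bm z\in\mathcal Z}\Pp(\bm\xi=\bm z)\,g_a^{\bm z}.
\]
Since $\langle\bm g^{\bm z},\bm w\rangle\ge F(\bm w)$, we get $\langle\bm y,\bm w\rangle\ge\Pp(\bm\xi\in\mathcal Z)F(\bm w)/(1+\epsilon)$. Next, $(1+\epsilon)^m\ge2^\ell\ge K+1$, so
\[
\Pp(\xi_a=0)=\frac{\epsilon}{(1+\epsilon)^{m+1}-1}\le\frac\epsilon K.
\]
Thus $\Pp(\bm\xi\in\mathcal Z)\ge1-\epsilon$, and $(1-\epsilon)/(1+\epsilon)\ge1-2\epsilon$.
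\end{proof}

\begin{proposition}\label{prop:steer}
Suppose that $n\ge H$ and, with unknown policies, that the conclusion of Lemma~\ref{lem:screen} holds. Consider a call to $\Steer(F,v,k)$, and let $\bm N^{(t)}$ be the arm counts of its first $t$ rounds. Conditionally on the past, with probability at least $1-6n\exp(-\ell)$:
\begin{enumerate}
\item[(i)] $F(\bm N^{(t)})\ge t\min(v,F^*)-9kvD$ for all $t\le k^2D$;
\item[(ii)] $F(\bm N^{(k^2D)})\le3k^2DF^*$;
\item[(iii)] $\mu_a\in\mathcal C_a$ for all $a$.
\end{enumerate}
\end{proposition}
\begin{proof}
We have $K\le n$ and, with unknown policies, $E\le n$. In particular $2^\ell\ge K+1$, and $\log E\le\ell$ in the latter case.

Claim (i) is trivial for $t\le3kD$. For larger $t$, we will prove that
\begin{equation}\label{eq:goal}
F(\bm N^{(t)})\ge(1-3\epsilon)(t-3kD)\min(v,F^*)-3kvD.
\end{equation}
This implies (i), because $\epsilon t\le kD$.

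\medskip\noindent\emph{Known policies.}
In the first $3kD$ rounds, the conditional probabilities of playing $a$ sum to at least $3kD/\rho\ge3k\ell$. Apply Lemma~\ref{lem:mart} with $\gamma=\epsilon$ to each arm. We obtain
\[
N_a^{(t)}\ge\Big(1-\frac\epsilon2\Big)\big(3k\ell+(t-3kD)\tilde\pi_a(\bom^F)\big)-k\ell\ge\Big(1-\frac\epsilon2\Big)(t-3kD)\,\tilde\pi_a(\bom^F).
\]
Monotonicity and homogeneity of $F$ give \eqref{eq:goal}.

\medskip\noindent\emph{Unknown policies: warm-up.}
During the warm-up, the conditional probabilities of playing $a$ sum to at least $3kD_{e(a)}\ell/s_a\ge3k\ell$. By Lemma~\ref{lem:mart} with $\gamma=1$, each arm is played at least $3k\ell/2-\ell\ge m$ times.

Suppose that, up to time $t$, there have been $t_1$ shortcut rounds and $t_2$ learning rounds, so that $t_1+t_2=t-3kD$. Let $R_1$ and $R_2$ be the sums of the realized gains $y_A$ over these two sets of rounds, where $A$ is the arm played. The gains telescope, so Lemma~\ref{lem:smooth} gives
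\begin{equation}\label{eq:tele}
F(\bm N^{(t)})\ge F(\bm M+m\bm 1)\ge U(\bm M)-U(\bm 0)=R_1+R_2.
\end{equation}

\medskip\noindent\emph{Unknown policies: shortcut rounds.}
In a shortcut round for arm $a$, put $Y=(s_a/D)\bm 1\{A=a\}$, and put $Y=0$ in all other rounds. Then $Y\in[0,1]$. In a shortcut round, the conditional mean of $Y$ is at least $\ell/D$, and $y_A\ge(vD/\ell)Y$. Lemma~\ref{lem:mart} with $\gamma=\epsilon$ gives
\begin{equation}\label{eq:short}
R_1\ge(1-\epsilon/2)\,vt_1-kvD.
\end{equation}

\medskip\noindent\emph{Unknown policies: learning rounds.}
Suppose that mediator $e$ is queried in a learning round and plays $A$. Then $A\in\mathcal A_e$, so $\eta y_A\le\epsilon s_A/D\le\epsilon D_e/D$. Writing $W=\sum_{e'}W_{e'}$, we get $P_e-\eta y_A\ge(1-\epsilon)W_e/W>0$. The update is therefore well defined, and it multiplies $W$ by
\[
1+\frac{W_e}{W}\cdot\frac{\eta y_A}{P_e-\eta y_A}\le1+\frac{\eta y_A}{1-\epsilon}.
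\]
Consequently, $\log W\le\ell+\eta R_2/(1-\epsilon)$ at all times.

Now fix any mediator $e$, and let $G_e$ be the sum of $\langle\bm y,\bpi_e\rangle$ over the learning rounds so far. In a learning round, $1/W_e$ is multiplied by a positive factor with conditional mean $1-\eta\langle\bm y,\bpi_e\rangle$. Hence $\exp(\eta G_e)/W_e$ is a nonnegative supermartingale started at $1$. With probability at least $1-\exp(-\ell)$, we have $\eta G_e-\ell\le\log W_e\le\log W$ at all times. Since $\ell/\eta=kvD$, this gives $R_2\ge(1-\epsilon)G_e-2kvD$. We average over $e$ with the weights $\bom^F$, and apply Lemma~\ref{lem:smooth} with $\bm w=\tpi(\bom^F)$ in each learning round. The result is
\begin{equation}\label{eq:learn}
R_2\ge(1-3\epsilon)F^*t_2-2kvD.
\end{equation}
Equations \eqref{eq:tele}, \eqref{eq:short} and \eqref{eq:learn} give \eqref{eq:goal}.

\medskip\noindent\emph{Claims (ii) and (iii).}
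By Lemma~\ref{lem:mart}, $N_a^{(k^2D)}\le2\sum_s\pi_{E_s}(a)+\ell$ for each $a$, where the sum is over the rounds of the call. Also, $\bm 1\le\rho\,\tpi(\bom)$ coordinatewise for some $\bom$. Hence $\bm N^{(k^2D)}\le(2k^2D+\ell\rho)\,\tpi(\bom')$ for some $\bom'\in\Sigma_E$. Claim (ii) follows from $\ell\rho\le D$.

The queries of a call do not depend on the rewards observed during that call. We may thus condition on its sequence of arms and apply \eqref{eq:chernoff} to each arm, which gives (iii).

The total failure probability is at most $(4K+E+1)\exp(-\ell)$ with unknown policies, and at most $4K\exp(-\ell)$ with known policies. Both are at most $6n\exp(-\ell)$.
\end{proof}

Since $k\ge18$, claim (i) has the following consequence:
\begin{equation}\label{eq:half}
v\le F^*\quad\Longrightarrow\quad F(\bm N^{(k^2D)})\ge vk^2D/2.
\end{equation}

\subsection*{Algorithm Analysis (One Epoch)}

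Define the \emph{deficit} of a block of $s$ consecutive rounds with arm counts $\bm N$ as $s-T^*F_{\bmu}(\bm N)$. It is at most $s$. By superadditivity, the deficit of a concatenation of blocks is at most the sum of their deficits.

\begin{lemma}\label{lem:epoch}
With probability at least $1-8n^{-4}$, every initial segment of the epoch has deficit at most $C(\sqrt{sH\ell}+H\ell^2)$, where $s$ is its length.
\end{lemma}
\begin{proof}
If $n<H$, the claim is trivial, because $s\le n$. Assume that $n\ge H$. At most $n$ calls start during the epoch. We work on the event that the conclusions of Lemma~\ref{lem:screen} (with unknown policies) and of Proposition~\ref{prop:steer} hold for the screening and for all these calls. Its complement has probability at most $8n^2\exp(-\ell)\le8n^{-4}$. Below, we only consider calls and stages that start during the epoch. Screening takes at most $D\le9H\ell$ rounds.

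\medskip\noindent\emph{Output of elimination.}
Arm 1 is never removed, because $\overline\mu_1\ge\mu_1\ge\underline\mu_{a'}$ for all $a'$. Consider the stage at which an arm $a$ is removed. The interval that defines $\hat\kappa$ contains $[\mu_a,\mu_1]$, so $\hat\kappa\ge\kappa_a$. The removal condition then gives $\Delta_a>8\kappa_ah$. Moreover, $0\le\tilde\mu_a-\mu_a\le h$, and the final value $\tilde\mu_1$ satisfies $0\le\mu_1-\tilde\mu_1\le h$. Hence, if elimination ends, its output is $\frac12$-accurate.

\medskip\noindent\emph{Length of elimination.}
Let $a\ne1$ be in $S$ at stage $r$, and put $x=\Delta_a/(20\kappa)$. Suppose that $2^r\ge9\sigma_+^2\ell/x^2$. By Lemma~\ref{lem:width}, the intervals of all the arms of $S$ lie within distance $x$ of their means. So $\hat\kappa\le\kappa$ and $h\le2x$, and
\[
\underline\mu_1-\overline\mu_a\ge\Delta_a-2x\ge18\kappa x>8\hat\kappa h.
\]
Arm $a$ is then removed. It follows that, at a stage $r\ge2$, every $a\in S\setminus\{1\}$ satisfies
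\[
2^r\le7200\,\kappa^2\sigma_+^2\ell/\Delta_a^2.
\]
The same holds for $a=1$, because $|S|>1$ and $\Delta_1$ is the smallest gap.

Let $\bm w^*=\tpi(\bom^{F_{\bmu}})$. By \eqref{eq:each}, $w_a^*\ge2\sigma_-^2/(T^*\Delta_a^2)$. Since $F_S^*\ge\min_{a\in S}w^*_a$, we get $2^r/F_S^*\le3600\,\kappa^3T^*\ell$ for $r\ge2$. For $r=1$, we have $2^r/F_S^*=2\rho$. So $2^r/F_S^*\le CH\ell$ at every stage. As $F_S^*\le1$ and $H\le n$, there are at most $C\ell$ stages.

By \eqref{eq:half}, a call with $k^2D\ge2^{r+1}/F_S^*$ plays every arm of $S$ at least $2^r$ times. The lengths of the calls grow geometrically, so a stage takes at most $C(D+2^r/F_S^*)\le CH\ell$ rounds. Elimination thus takes at most $CH\ell^2$ rounds.

\medskip\noindent\emph{Calibration.}
Write $F=F_{\tmu}$. By Lemma~\ref{lem:perturb}, $1/(2T^*)\le F^*\le1/T^*$. We also have $F(\bm 1)/\rho\le F^*\le F(\bm 1)$. By \eqref{eq:half}, any tested value $v\le F^*$ is accepted. There are therefore at most $2+\log_2\rho$ calls, which take at most $CH\ell^2$ rounds, and the accepted value satisfies $v\ge F^*/2$. By Proposition~\ref{prop:steer}(ii), it also satisfies $162vD\le972DF^*$. Hence
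\[
1/T^*\le\bar v\le24/T^*.
\]

\medskip\noindent\emph{Refinement.}
An update moves each coordinate of $\tmu$ towards the true mean without crossing it. So $\tmu$ remains $\frac12$-accurate. Suppose that the call with parameter $k$ uses a $\zeta$-accurate vector, with $\zeta\le1/2$. Lemma~\ref{lem:perturb} and Proposition~\ref{prop:steer}(i) give
\begin{equation}\label{eq:ref}
T^*F_{\bmu}(\bm N^{(t)})\ge T^*F_{\tmu}(\bm N^{(t)})\ge(1-\zeta)t-216kD\qquad(t\le k^2D).
\end{equation}
Let $k\ge864$. At the end of the call, the right-hand side is at least $k^2D/4$. By \eqref{eq:each}, the call plays each arm $a$ at least $\sigma_-^2k^2D/(2T^*\Delta_a^2)$ times. Put
\[
g_k=\sqrt{\frac{18\,\kappa^3T^*\ell}{k^2D}}.
\]
If $g_k\le1/8$, Lemma~\ref{lem:width} applies to each arm $a$ with $x=g_k\Delta_a/\kappa$. Since $\Delta_1\le\Delta_a$, the updated vector is then $4g_k$-accurate. In every case, the call with parameter $2k$ uses a $\min(1/2,4g_k)$-accurate vector. By \eqref{eq:ref} and $D\le9H\ell$, each initial segment of that call has deficit at most
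\[
4g_k\cdot4k^2D+432kD\le Ck\sqrt{DH\ell}.
\]
If that call starts within the first $s$ rounds of the epoch, then $k^2D\le s$. The values of $k$ form a geometric sequence, so these deficits sum to at most $C\sqrt{sH\ell}$. The remaining refinement calls have parameter less than $1728$ and total length at most $CD$.

We bound the deficits of these remaining calls, and of the earlier phases, by their lengths. Adding all the contributions proves the lemma.
\end{proof}

\subsection*{Algorithm Analysis (Tail, Almost Sure Convergence and Expectation)}

We now let the sampling rule run forever. It does not depend on $\delta$, so all the stopping times $\tau_\delta$ are defined on the same run.

\begin{lemma}\label{lem:evidence}
For every integer $t\ge\max(H,5)$, there is an event $\mathcal E_t$, not depending on $\delta$ and of probability at least $1-18/t^2$, on which
\[
T^*\min_{a\ne1}Z_{1,a}(t)\ge t-C\big(\sqrt{tH\log t}+H\log^2t\big).
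\]
\end{lemma}
\begin{proof}
Let $t$ belong to epoch $j$, so that $j\ge2$. The epochs before $j-1$ have total length $n_{j-2}=\sqrt{n_{j-1}}\le\sqrt t$. Epochs $j-1$ and $j$ have $\ell\le12\log_2t$, and $n_j^{-4}\le n_{j-1}^{-4}=n_j^{-2}\le t^{-2}$. Apply Lemma~\ref{lem:epoch} to these two epochs. With probability at least $1-16/t^2$,
\[
T^*F_{\bmu}(\bm N(t))\ge t-R(t),\qquad R(t)=C\big(\sqrt{tH\log t}+H\log^2t\big).
\]

Put $u=4\log t$. Apply \eqref{eq:chernoff} to the first $i$ rewards of each arm, for all $i\le t$. Since $K\le H\le t$, the hypothesis of Lemma~\ref{lem:glr} fails with probability at most $2Kt\cdot t^{-4}\le2/t^2$. Let $\mathcal E_t$ be the intersection of the two good events, and put $\gamma=\sqrt{uT^*/(\kappa t)}$. If $\kappa\gamma\le1$, Lemma~\ref{lem:glr} gives, on $\mathcal E_t$,
\[
T^*\min_{a\ne1}Z_{1,a}(t)\ge t-R(t)-3\sqrt{\kappa uT^*t}.
\]
If $\kappa\gamma>1$, the right-hand side is negative, so the inequality still holds. The lemma follows from $\kappa T^*\le H$.
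\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
Correctness is Lemma~\ref{lem:correct}. Since $H\ge K\ge2$, we have $\Lambda>1$. Take $C_1\ge8$, so that $t_\delta\ge8H\ge16$. For $t\ge t_\delta$, we have $\beta(t,\delta)\le L+C(\log t+\Lambda)$. By Lemma~\ref{lem:evidence} and $T^*\le H$, the event $\mathcal E_t$ implies $\tau_\delta\le t$ whenever
\begin{equation}\label{eq:fix}
t\ge T^*L+\Phi(t),\qquad\Phi(t)=C_2\big(\sqrt{tH\log t}+H\log^2t+H\Lambda\big).
\end{equation}
Here $C_2$ is a universal constant that does not depend on $C_1$.

The function $(T^*L+\Phi(t))/t$ decreases for $t\ge8$, so it is enough to verify \eqref{eq:fix} at $t=t_\delta$. We have
\[
t_\delta\le2C_1(T^*L+H\Lambda^2)\le2C_1H(2+L)\Lambda^2,
\]
and hence $\log t_\delta\le C\Lambda\log C_1$. It follows that
\[
\Phi(t_\delta)\le C\sqrt{C_1}\,(\log C_1)^2\big(\sqrt{T^*LH\Lambda}+H\Lambda^2\big),
\]
with $C$ independent of $C_1$. For a large enough universal $C_1$, this is at most $t_\delta-T^*L$. Therefore $\mathcal E_t\subseteq\{\tau_\delta\le t\}$ for every integer $t\ge t_\delta$, which proves the tail bound.

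By the Borel--Cantelli lemma, there is almost surely an integer $t_0$ such that $\mathcal E_t$ holds for all $t\ge t_0$. Then $\tau_\delta\le\max(t_0,\lceil t_\delta\rceil)$ for every $\delta$. Since $t_\delta/L\to T^*$ as $\delta\to0$, the almost sure claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
By Theorem~\ref{thm:tail} and $t_\delta\ge16$,
\[
\Ex_{\bmu,\bpi}[\tau_\delta]=\sum_{t\ge0}\Pp_{\bmu,\bpi}(\tau_\delta>t)\le\lceil t_\delta\rceil+\sum_{t\ge16}\frac{18}{t^2}\le t_\delta+3.
\]
Since $H\Lambda^2\ge2$, the additive constant is absorbed in the remainder.
\end{proof}

\end{document}
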